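# Convergence Rates of Cyclic Control for Convex Polyhedral Formations: an Isoperimetric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Schmerling and Pavone steer robots to a polyhedral formation by running a symmetric cyclic controller on a tree of faces. The other faces are redundant as constraints and are discarded. This paper asks what the discarded faces are worth. We consider convex polyhedra whose surface is tiled by unit regular polygons with a bounded number of sides, and fixed gains that stabilize each polygon in isolation. If all faces are used, the convergence rate is within constant factors of $V/D^5$, where $V$ is the enclosed volume and $D$ is the diameter. For every tree of faces it is $O(D^{-4})$. Thus $n$ robots covering a cube converge in time of order $n$, whereas a tree needs time of order at least $n^2$. Switching off a single row of squares already raises the time to order at least $n^2/\log^4 n$. The main tool is a Korn-type inequality with an explicit constant, valid on every convex polytope, which we derive from Wulff's isoperimetric inequality.

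## I. Introduction

Cyclic pursuit lets a group of robots form a regular polygon using only the relative positions of a few neighbors [2]–[4]. Singh, Schmerling and Pavone [1] carried this idea to three dimensions. In their scheme each face of a polyhedron or polygonal mesh runs a symmetric cyclic controller, and each robot adds the commands from its faces. To keep the constraints independent, they retain only a tree of faces that reaches every vertex. They prove convergence under the hypothesis that a projected Jacobian is negative definite.

A tree of faces and the complete surface define the same target, but they need not reach it at the same speed. For a large mesh, speed decides whether the method is usable, and it also governs the response to disturbances. The objective of this paper is to determine how the convergence rate depends on the shape of the formation and on the faces that are used.

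Scaling laws are known for lattice formations with prescribed displacements, where the closed loop is governed by a scalar graph Laplacian [5], [6]. For affine formations assembled from clusters, [7] bounds the rate from above. Cao and Xie [8] build convergent controllers from elastic energies on full-dimensional simplices. These results do not cover the controller of [1], which couples the three coordinates and leaves every face free to rotate and rescale. We know of no earlier estimate of its rate on polyhedra.

Our analysis treats the controller as the gradient flow of a surface energy. The tangential part of this energy is the conformal energy used in geometry processing [9]. Its null space reflects a classical fact: a conformally parametrized surface with nonvanishing mean curvature is determined, up to translation and scale, by its Gauss map [10]. We need a quantitative counterpart that is uniform over polytopes. The closest results that we know are the Korn-type inequalities of Luckhaus and Zemas [11], which combine conformal and isoperimetric deficits on the round sphere, and Colesanti's derivation of scalar Poincaré inequalities on smooth convex surfaces from the Brunn–Minkowski inequality [12]. Both expand an isoperimetric inequality about its equality case. We borrow this idea, but use a finite perturbation, which requires no smoothness.

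The contributions are as follows. Throughout, the faces are unit regular polygons with boundedly many sides that tile a convex surface, and the gains stabilize each face in isolation. First, we show that the hypothesis of the polyhedron convergence theorem in [1] is then automatic (Theorem III.3). Second, we prove a Korn-type inequality on arbitrary convex polytopes (Theorem IV.2). Third, and this is the main result, we show that the rate with all faces active has order $V/D^5$ (Theorem IV.5). When $V$ is comparable to $D^3$, no symmetric linear law with bounded gains that couples only robots on a common face has a better order (Corollary IV.6). Finally, we show that every tree of faces has rate $O(D^{-4})$, and that a straight free edge of size $r$ limits the rate to $O(r^{-4}\log^4 r)$ (Theorems V.1 and V.2).

Section II collects the cited results, and Section III sets up the problem. Sections IV and V treat complete and partial surfaces, and Section VI concludes. The longest proof is given in the appendix.

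## II. Mathematical Preliminaries

### A. Notation

Let $P\subset\mathbb R^3$ be a convex polytope with nonempty interior. It has boundary $S$, volume $V$, surface area $A$ and diameter $D$. Its *facets* are the maximal flat pieces of $S$. We write $p$ for the position vector on $S$, $N$ for the outward unit normal, and $\xi_j=e_j\cdot p$ for the coordinates. The support function is $h_P(y)=\max_{q\in P}q\cdot y$. Bars denote the Euclidean norm of a vector or matrix, and the length, area or volume of a set.

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants depend only on the bound $s$ and the gains introduced in Section III.

### B. Convex Geometry

**Theorem II.1 (Wulff and Minkowski Inequalities [13], [14]).** (a) If $\Omega\subset\mathbb R^3$ is a finite union of solid polytopes, with outward normal $\nu$, then $\int_{\partial\Omega}h_P(\nu)\ge 3V^{1/3}|\Omega|^{2/3}$. (b) The square of the mixed area of two convex polygons is at least the product of their areas.

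**Theorem II.2 (Angle Rigidity [15, Ch. 3]).** Two combinatorially equivalent convex polytopes in $\mathbb R^3$ with equal corresponding facet angles have equal corresponding dihedral angles.

**Theorem II.3 (Hoffman's Bound [16]).** For every matrix $B$ there is a constant $C_B$ such that, whenever the set $\{y:By\le d\}$ is nonempty, its distance from any point $y_0$ is at most $C_B|(By_0-d)_+|$.

We also use the elementary fact that the inradius of $P$ lies between $V/A$ and $3V/A$. Likewise, the inradius of a convex polygon lies between one and two times its area divided by its perimeter.

### C. Poincaré and Trace Inequalities

Every Lipschitz map $u:S\to\mathbb R^3$ satisfies
$$\min_{t\in\mathbb R^3}\int_S|u-t|^2\le D^2\int_S|\nabla u|^2. \tag{1}$$
Indeed, a closed surface with nonnegative curvature and intrinsic diameter $d$ has first eigenvalue at least $\pi^2/(4d^2)$ [17]. A smooth convex surface has $d\le\pi D/2$, and the polytope case follows by approximation.

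Next, let $U$ be a planar convex set of diameter $O(r)$ that contains a disc $B$ of radius $r$. If $\phi_B$ denotes the mean of $\phi$ on $B$, then
$$\int_{\partial U}|\phi-\phi_B|^2\lesssim r\int_U|\nabla\phi|^2. \tag{2}$$
To see this, put the origin at the center of $B$, apply the divergence theorem to $(\phi-\phi_B)^2p$, and use the Poincaré inequality for convex domains [18].

## III. Polyhedral Formations

### A. Problem Setup

**Definition III.1 (Convex Mesh).** Fix an integer $s\ge3$. A convex mesh is a convex polytope $P$ with an edge-to-edge tiling of $S$ by planar regular polygons, each with at most $s$ sides of unit length. The tiles are called *faces*.

A facet may contain many faces. Examples are the Johnson solids, boxes tiled by squares, and subdivided octahedra and icosahedra. Robot $i$ has position $x_i\in\mathbb R^3$ and is assigned to the mesh vertex $p_i$, for $i=1,\dots,n$. Each vertex lies in at most six faces, so $n\asymp A$. The formation subspace is
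$$\mathcal M=\{x: x_i=t+\alpha p_i \text{ for some } t\in\mathbb R^3,\ \alpha\in\mathbb R\}.$$

**Lemma III.2 (Finitely Many Normal Sets).** For fixed $s$, the polytope $P$ has boundedly many vertices and facets. Up to orthogonal transformations, only finitely many sets of facet normals occur.

*Proof.* Each facet angle, and the total angle at each vertex of $P$, is a sum of angles $\pi-2\pi/k$ with $3\le k\le s$. Only finitely many such sums are less than $2\pi$, so the angle deficits of $P$ are bounded below. The deficits add up to $4\pi$, which bounds the number of vertices. Hence there are finitely many combinatorial types and choices of facet angles. By Theorem II.2 these determine the dihedral angles, and therefore the normals. ∎

In particular, angles between nonparallel facets or edges of $P$ are bounded below.

### B. Symmetric Cyclic Controller

Consider a face $f$ with $k$ sides and normal $N$. Label its robots modulo $k$, clockwise as seen from outside; this is the orientation encoded by the rotational constraints of [1]. The face contributes
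$$\sum_{m=1}^{H}\kappa_m\left[R_m(x_{i+m}-x_i)+R_m^T(x_{i-m}-x_i)\right] \tag{3}$$
to the velocity of robot $i$. Here $H$ is the look-ahead horizon, the gains $\kappa_m$ are positive, and $R_m$ is the counterclockwise rotation about $N$ by $m\pi/k$.

This contribution has the form $-\mathcal L_fx$ with $\mathcal L_f$ symmetric. On normal components, $\mathcal L_f$ is the Laplacian of a connected weighted graph. Identify the plane of the face with $\mathbb C$. Then the Fourier mode $(e^{2\pi\mathrm i lj/k})_j$ has eigenvalue
$$\mu_l=2\sum_m\kappa_m\left[\cos\frac{m\pi}{k}-\cos\frac{(2l+1)m\pi}{k}\right].$$
The modes $l=0$ and $l=k-1$, which are the translations and the clockwise regular polygons, have eigenvalue zero.

**Assumption 1 (Stable Faces).** The horizon and gains depend only on $k$, and $\mu_l>0$ for $1\le l\le k-2$.

The positivity condition says that an isolated face converges to its polygon. It always holds for $H=1$. Assumption 1 is in force from now on. It makes $E_f(x)=x^T\mathcal L_fx$ comparable to the squared distance from $x|_f$ to
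$$\mathcal M_f=\{(t+\alpha p_i+\beta N\times p_i)_{i\in f}: t\in\mathbb R^3,\ \alpha,\beta\in\mathbb R\}.$$

### C. Convergence Rate

For a set $\mathcal Q$ of active faces, the closed loop is $\dot x=-\sum_{f\in\mathcal Q}\mathcal L_fx$. Put $E_{\mathcal Q}=\sum_{f\in\mathcal Q}E_f$, and define the *rate*
$$\lambda(\mathcal Q)=\min_{x\notin\mathcal M}\frac{E_{\mathcal Q}(x)}{\operatorname{dist}(x,\mathcal M)^2}.$$
The distance to $\mathcal M$ decays at least as fast as $e^{-\lambda t}$, with equality for some initial condition. We call $1/\lambda$ the convergence time. For the trees of [1], the hypothesis of [1, Theorem IV.8] amounts to $\lambda(\mathcal Q)>0$.

**Theorem III.3 (Convergence).** If $\mathcal Q$ is connected through shared sides and contains every robot, then $\lambda(\mathcal Q)\gtrsim n^{-2}D^{-2}$.

*Proof.* Let $g_f(p)=t_f+\alpha_fp+\beta_fN_f\times p$ be the best fit to $x$ on $f$, with error $\varepsilon_f\lesssim E_f(x)^{1/2}$. Suppose that $f$ and $f'$ share a side with unit vector $\tau$. Comparing the two fits at its ends gives
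$$|(\alpha_f-\alpha_{f'})\tau+(\beta_fN_f-\beta_{f'}N_{f'})\times\tau|\le2(\varepsilon_f+\varepsilon_{f'}).$$
Both normals are orthogonal to $\tau$, so this bounds $|\alpha_f-\alpha_{f'}|$ and $|\beta_fN_f-\beta_{f'}N_{f'}|$ separately. Hence $|g_f-g_{f'}|\lesssim D(\varepsilon_f+\varepsilon_{f'})$ on $P$.

Put $\varepsilon=\sum_f\varepsilon_f\lesssim(nE_{\mathcal Q}(x))^{1/2}$. Summing along paths shows that all the $g_f$ agree on $P$ to within $O(D\varepsilon)$, and all the vectors $\beta_fN_f$ agree to within $O(\varepsilon)$. The target is not planar, so two active faces have nonparallel normals. Lemma III.2 then gives $|\beta_f|\lesssim\varepsilon$ for all $f$. Therefore $\operatorname{dist}(x,\mathcal M)^2\lesssim nD^2\varepsilon^2\lesssim n^2D^2E_{\mathcal Q}(x)$. ∎

## IV. Complete Polyhedral Surfaces

Let $\mathcal F$ be the set of all faces. We bound $\lambda(\mathcal F)$ from below through an inequality for maps defined on the whole surface.

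### A. Surface Energy

On each facet choose orthonormal coordinates with $\partial_1p\times\partial_2p=N$. For Lipschitz maps $u,v:S\to\mathbb R^3$, let
$$J(u,v)=\tfrac12(\partial_1u\times\partial_2v+\partial_1v\times\partial_2u),\qquad J(u)=J(u,u).$$
Define $\mathcal E(u)=\int_SW(u)$, where
$$W(u)=|\nabla u|^2-2N\cdot J(u)=|\partial_2u-N\times\partial_1u|^2+(N\cdot\partial_1u)^2. \tag{4}$$
The second expression shows that $W(u)\ge|\nabla(N\cdot u)|^2$ on each facet. It also shows that $W$ is unchanged there when $t+\alpha p+\beta N\times p$ is added to $u$. With $g=\frac12|\nabla u|^2$ we have $|J(u)|\le g$, and hence
$$|J(u)-gN|^2\le 2g\,(g-N\cdot J(u))=g\,W(u). \tag{5}$$

Triangulate each face by diagonals, and let $u_x$ be the piecewise linear map with $u_x(p_i)=x_i$. The form $\int_fW(u_x)$ is positive semidefinite and vanishes on $\mathcal M_f$. There are finitely many triangulated face shapes, so
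$$\mathcal E(u_x)\lesssim E_{\mathcal F}(x),\qquad |x|^2\lesssim\int_S|u_x|^2. \tag{6}$$

Because $S$ is closed, Stokes' theorem shows that
$$T(u,v,w)=\tfrac13\int_Su\cdot J(v,w)$$
is symmetric in its three arguments. The signed volume of $u$ is $\operatorname{Vol}(u)=T(u,u,u)$, and $\operatorname{Vol}(p)=V$.

### B. A Korn-Type Inequality

The two results of this subsection hold for every convex polytope. The first is a standard extension of Theorem II.1(a) to surfaces that may cross themselves.

**Lemma IV.1 (Wulff Inequality for Maps).** Suppose that $0\in P$. If $X:S\to\mathbb R^3$ is piecewise linear and $\operatorname{Vol}(X)>0$, then
$$\int_Sh_P(J(X))\ge3V^{1/3}\operatorname{Vol}(X)^{2/3}.$$

*Proof.* By continuity we may assume that the images of the vertices are in general position. The winding number $w$ of $X$ has integral $\operatorname{Vol}(X)$. It drops by one across each image triangle, in the direction of $J(X)$. The boundaries of the sets $\Omega_j=\{w\ge j\}$, $j\ge1$, are therefore essentially disjoint parts of the image, with outward normals along $J(X)$. Since $h_P\ge0$, Theorem II.1(a) bounds the integral below by $3V^{1/3}\sum_j|\Omega_j|^{2/3}$. Finally, $\sum_j|\Omega_j|^{2/3}\ge(\sum_j|\Omega_j|)^{2/3}\ge\operatorname{Vol}(X)^{2/3}$. ∎

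**Theorem IV.2 (Weighted Korn Inequality).** Let $P$ be any convex polytope that contains the ball of radius $\rho$ about the origin, and put $h=p\cdot N$. Every piecewise linear $u:S\to\mathbb R^3$ with $\int_Su\cdot N=0$ satisfies
$$\int_Sh\,|\nabla u|^2\le\frac{128D^2}{\rho}\,\mathcal E(u).$$

*Proof.* We show that if $\mathcal E(u)$ were too small, the surface $X=p+u$ would enclose more volume than Lemma IV.1 permits.

We may assume that $u$ is not constant. Rescale it, and change its sign if necessary, so that $\int h|\nabla u|^2=2V$ and $\operatorname{Vol}(u)\ge0$. Since $h\ge\rho$ and $\int h=3V$,
$$\tfrac12\int|\nabla u|^2\le\frac V\rho,\qquad \tfrac12\int|\nabla X|^2\le2A+\int|\nabla u|^2\le\frac{8V}{\rho}.$$
Put $\varepsilon=D\sqrt{\mathcal E(u)/(\rho V)}$ and $B=\int p\cdot J(u)$. From (5), the bound $|p|\le D$ and the Cauchy–Schwarz inequality,
$$|B-V|\le\varepsilon V.$$
The symmetry of $T$ and the condition $\int u\cdot N=0$ give
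$$\operatorname{Vol}(X)=V+B+\operatorname{Vol}(u)\ge(2-\varepsilon)V,$$
$$\int p\cdot J(X)=3V+B\le(4+\varepsilon)V.$$
By convexity, $(q-p)\cdot N\le0$ for all $q\in P$. Hence
$$h_P(J(X))-p\cdot J(X)\le D\left|J(X)-\tfrac12|\nabla X|^2N\right|.$$
By (5) and $W(X)=W(u)$, the integral of the right side is at most $\sqrt8\,\varepsilon V$.

If $\varepsilon\le1/8$, Lemma IV.1 now yields
$$3(15/8)^{2/3}\le4+4\varepsilon\le9/2.$$
This is false, because $(15/8)^2>(3/2)^3$. Thus $\varepsilon>1/8$, which is the claimed inequality. ∎

The condition $\int u\cdot N=0$ can always be met by subtracting a multiple of $p$, and this does not change $\mathcal E(u)$.

### C. Dimensions of a Convex Mesh

We return to convex meshes. Let $F$ be a facet of largest area, and choose axes so that its outward normal is $e_3$. Let $\Sigma$ be the union of the nonhorizontal facets. Put $a=D$ and $b=A/D$, and let $c$ be the height of $P$. These three numbers play the role of the sides of a box.

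**Lemma IV.3 (Dimensions).**

1. We have $|F|\asymp ab$, $V\asymp abc$ and $1\lesssim c\lesssim b\lesssim a$. The inradius of $P$ is comparable to $c$.
2. The horizontal sections at heights $z$ and $z'$, viewed in $\mathbb R^2$, are within Hausdorff distance $O(|z-z'|)$.
3. The facet $F$ has diameter comparable to $a$ and inradius comparable to $b$, and $|\Sigma|\lesssim ac$.

*Proof.* There are boundedly many facets, so $|F|\asymp A$. From $|F|c/3\le V\le Ac$ we obtain $V\asymp abc$, so the inradius $\rho$ is comparable to $c$. Clearly $A\lesssim D^2$. Also $A\gtrsim\rho D$, because $P$ contains a triangle with base $2\rho$ and height at least $D/2$. Nonhorizontal facets contain faces and have slopes bounded below, so $c\gtrsim1$.

Part 2 follows from Theorem II.3 and Lemma III.2. It gives $D\le\operatorname{diam}F+O(c)$, while $c\lesssim|F|^{1/2}\le\operatorname{diam}F$. Thus $F$ has diameter and perimeter comparable to $a$, and inradius comparable to $b$. Every section has perimeter $O(a)$, so the slope bound gives $|\Sigma|\lesssim ac$. ∎

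Theorem IV.2 bounds $\int|\nabla u|^2$ by $O(a^2/c^2)\,\mathcal E(u)$. For flat formations, where $c\ll b$, this can be improved. The proof is in the appendix.

**Lemma IV.4 (Sharp Korn Inequality).** On a convex mesh, for every piecewise linear $u$ there is $\alpha\in\mathbb R$ such that
$$\int_S|\nabla(u-\alpha p)|^2\lesssim\frac{a^2}{bc}\,\mathcal E(u).$$

### D. The Volume Law

**Theorem IV.5 (Rate of the Complete Surface).** For every convex mesh, under Assumption 1,
$$\lambda(\mathcal F)\asymp\frac{V}{D^5}.$$
The constants depend only on $s$ and the gains.

*Proof.* By Lemma IV.3, $V/D^5\asymp bc/a^4$. Combining (6), (1) and Lemma IV.4 gives
$$\operatorname{dist}(x,\mathcal M)^2\lesssim\min_{t,\alpha}\int_S|u_x-t-\alpha p|^2\lesssim\frac{a^4}{bc}\,E_{\mathcal F}(x),$$
which is the lower bound.

For the upper bound we may assume that $a$ is large, since $\lambda(\mathcal F)\lesssim1$. Put the origin on a longest chord of $F$, with $e_1$ along that chord. All of $F$ is within distance $2|F|/\operatorname{diam}F\lesssim b$ of this axis. By Lemma IV.3, $|\xi_2|\lesssim b$ and $|\xi_3|\le c$ on $P$.

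Take $x_i=u(p_i)$, where $u(p)=2\xi_1p-|p|^2e_1$. Then
$$u(p+d)=u(p)+2\xi_1d+\omega\times d+u(d),\qquad \omega=2(0,-\xi_3,\xi_2).$$
On a face through $p$, the first two terms lie in $\mathcal M_f$, as does the part of the third term that comes from the normal component of $\omega$. Hence $E_f(x)\lesssim1+|\omega\times N|^2$. This is $O(c^2)$ on the $O(ab)$ horizontal faces, and $O(b^2)$ on the $O(ac)$ other faces. Thus $E_{\mathcal F}(x)\lesssim ab^2c$.

On $F$, write $\zeta=\xi_1+\mathrm i\xi_2$, so that $u=\zeta^2$. For any $y\in\mathcal M$, the horizontal part of $x-y$ on $F$ is a monic quadratic in $\zeta$. Its modulus is at least $(\delta a)^2$ outside two discs of radius $\delta a$. The faces in $F$ that meet these discs have total area $O((\delta a+1)b)$. This is at most $|F|/2$ for a small constant $\delta$ and large $a$. The remaining faces carry $\gtrsim ab$ robots, so $\operatorname{dist}(x,\mathcal M)^2\gtrsim a^5b$. Therefore $\lambda(\mathcal F)\lesssim bc/a^4$. ∎

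**Corollary IV.6 (Optimality for Round Formations).** Let $\mathcal L$ be symmetric and positive semidefinite, with $\mathcal L\mathcal M=0$. Suppose that its $3\times3$ blocks have norm at most one, and vanish unless the two robots share a face. Then the rate of $\dot x=-\mathcal Lx$ is $O(D^{-2})$. On convex meshes with $V/D^3$ bounded below, the controller (3) on all faces attains this order.

*Proof.* As before, we may assume that $D$ is large. In the same coordinates take $x_i=\phi_ie_3$ with $\phi_i=e_1\cdot p_i$. The scalar matrix $(e_3^T\mathcal L_{ij}e_3)$ is symmetric with zero row sums, so
$$x^T\mathcal Lx=-\tfrac12\sum_{i,j}(e_3^T\mathcal L_{ij}e_3)(\phi_i-\phi_j)^2\lesssim n.$$
Every element of $\mathcal M$ has constant third component on $F$. The preceding count, with a strip in place of the two discs, gives $\operatorname{dist}(x,\mathcal M)^2\gtrsim nD^2$. The last claim is Theorem IV.5. ∎

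**Remark IV.7 (Robustness).** Under additive disturbances of norm at most $\bar d$, the argument of [1, Theorem V.6] bounds the limiting distance to $\mathcal M$ by $\bar d/\lambda$. A constant disturbance along the slowest mode attains this value. The worst steady-state error of the complete surface therefore has order $\bar d\,D^5/V$.

## V. Partial Polyhedral Surfaces

### A. Trees of Faces

A *face tree* is a set of faces that contains every robot and can be ordered as follows. Each face after the first shares exactly two robots with the earlier faces, and these are the ends of a side that it has in common with an earlier face. We call that side a *hinge*. This is the structure used in the rank count of [1, Lemma IV.6].

Face trees exist, for example, on all subdivided octahedra and icosahedra. A triangulated sphere without separating triangles has a Hamiltonian cycle [19], and the triangles on one side of that cycle form a face tree.

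**Theorem V.1 (Rate of a Tree).** On a convex mesh, under Assumption 1, every face tree $\mathcal Q$ satisfies $\lambda(\mathcal Q)\lesssim D^{-4}$. Consequently $\lambda(\mathcal F)/\lambda(\mathcal Q)\gtrsim V/D$.

*Proof.* We may assume that $D$ is large. By induction on the ordering, the faces that contain a given robot form a subtree. Cutting at a hinge therefore splits $\mathcal Q$ into two parts that share only the two ends of the hinge.

Choose two robots whose targets are at distance $D$, and let $\xi\in[0,D]$ be the coordinate along the segment between these targets. Let $f_0,\dots,f_\ell$ be a path in the tree from the first robot to the second. Let $f_i$ and $f_j$ be its first faces to reach $\xi=D/3$ and $\xi=2D/3$. Then $m=j-i\gtrsim D$.

For $i\le l<j$, let $q_l$ be one end of the hinge between $f_l$ and $f_{l+1}$. Put $x^l_v=p_v-q_l$ for the robots $v$ in the part that contains $f_{l+1}$, and $x^l_v=0$ for the others. On the faces of that part, $x^l$ lies in $\mathcal M_f$. On the other part it vanishes except at one end of the hinge, where it has norm one. Thus each $x^l$ has bounded energy, supported on at most six faces, and each face is affected by boundedly many $l$. The sum $x=\sum_lx^l$ has $E_{\mathcal Q}(x)\lesssim m$.

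Apart from the ends of one hinge, the robots of $f_0,\dots,f_i$ have $x_v=0$. The robots of $f_j,\dots,f_\ell$ have $x_v=mp_v-\sum_lq_l$. Each of these two groups contains $\gtrsim D$ robots whose $\xi$-coordinates are at least one apart.

Let $y_v=t+\alpha p_v$. The component of $x-y$ along the segment is an affine function of $\xi$ on each group, with slopes $-\alpha$ and $m-\alpha$. One of these has modulus at least $m/2$, so $|x-y|^2\gtrsim m^2D^3$. Hence $\lambda(\mathcal Q)\lesssim1/(mD^3)\lesssim D^{-4}$. ∎

### B. Free Edges

Nearly the same loss can occur when only a few faces are inactive. We say that $\mathcal Q$ has a *free edge of size $r$* if some facet contains a closed half-disc $\Omega$ of radius $r$, centered at a mesh vertex, with the following property. Every active face with a vertex in $\Omega$ lies in the closed half-plane that contains $\Omega$ and is bounded by its diameter.

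**Theorem V.2 (Rate with a Free Edge).** On a convex mesh, under Assumption 1, if $\mathcal Q$ has a free edge of size $r\ge2$, then $\lambda(\mathcal Q)\lesssim r^{-4}\log^4r$.

*Proof.* We may assume that $r$ is large. Choose a complex coordinate on the facet, oriented by $N$ and scaled so that $\Omega=\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le\frac12\}$. Complex affine functions of $\zeta$, viewed as tangent vectors, lie in $\mathcal M_f$. Put
$$g(\zeta)=\exp(-\theta(\zeta-\zeta^2)),\qquad \theta=75\log r.$$
On $\Omega$ we have $|g|\le e^{-\theta|\zeta|^2}$ and $|g''|\lesssim\theta^2|g|$. Call a robot of $\Omega$ *inner* if $|\zeta|\le\frac14$, and *outer* otherwise. Let $x$ equal $g$ at the inner robots and zero at all other robots. The robot at the center gives $|x|\ge1$.

Every active face on which $x$ is nonzero lies in $\Omega$. Faces have diameter $O(1/r)$ in this coordinate, so $|g|$ varies by a bounded factor on each of them. By Taylor's theorem, the faces with only inner robots contribute $O(\theta^4r^{-4}|x|^2)$ to the energy. The other contributing faces number $O(r^2)$ and lie in $|\zeta|\ge\frac15$. They contribute $O(r^2e^{-2\theta/25})=O(r^{-4})$. Thus $E_{\mathcal Q}(x)\lesssim\theta^4r^{-4}|x|^2$.

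It remains to show that $|x|\lesssim|x-y|$ for all $y\in\mathcal M$. In the $\zeta$-plane, fix three small discs in the outer region around noncollinear centers. Each contains $\gtrsim r^2$ robots, so each contains one with $|y_v|\lesssim|x-y|/r$. Since $y$ is affine, the same bound holds throughout $\Omega$. The norm of $y$ over the inner robots is therefore $O(|x-y|)$, and the triangle inequality finishes the proof. ∎

**Remark V.3 (Examples).** For boxes tiled by squares, the convergence times have the following orders.

| Formation | All faces | Any face tree |
|---|---|---|
| Cube, $L\times L\times L$ | $n$ | at least $n^2$ |
| Slab, $L\times L\times1$ | $n^{3/2}$ | at least $n^2$ |
| Rod, $L\times1\times1$ | $n^4$ | $n^4$ |

Now switch off one row of $L$ squares across the middle of one facet of a large cube. This removes $O(\sqrt n)$ faces, and the formation still converges by Theorem III.3. However, there is now a free edge of size $L/4$. The convergence time rises from order $n$ to order at least $n^2/\log^4n$.

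## VI. Conclusions

We determined, up to constant factors, the convergence rate of the symmetric cyclic controller with stable faces of bounded size on every complete convex mesh. The rate is the enclosed volume divided by the fifth power of the diameter. Faces that are redundant as constraints improve on any face tree by a factor of order at least $V/D$, while each robot still belongs to at most six faces.

Several questions remain. First, convexity is essential to our proof of Theorem IV.2, and we do not know what replaces $V/D^5$ for nonconvex closed surfaces. Second, we have not shown that the bounds of Section V are attained in general, or that the logarithm in Theorem V.2 is needed. Third, it would be useful to know how many randomly placed face failures a closed formation can absorb before its rate changes order.

## References

[1] S. Singh, E. Schmerling and M. Pavone, "Decentralized algorithms for 3D symmetric formations in robotic networks: a contraction theory approach," arXiv:1511.02547, 2015.

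[2] J. A. Marshall, M. E. Broucke and B. A. Francis, "Formations of vehicles in cyclic pursuit," *IEEE Trans. Autom. Control*, 2004.

[3] M. Pavone and E. Frazzoli, "Decentralized policies for geometric pattern formation and path coverage," *ASME J. Dyn. Syst. Meas. Control*, 2007.

[4] J. L. Ramirez-Riberos and J.-J. Slotine, "Contraction theory approach to generalized decentralized cyclic algorithms for global formation acquisition and control," *Proc. IEEE CDC*, 2012.

[5] H. Hao, P. Barooah and P. G. Mehta, "Stability margin scaling laws for distributed formation control as a function of network structure," arXiv:1005.0351, 2010.

[6] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: dimension-dependent limitations of local feedback," arXiv:1112.4011, 2011.

[7] Z. Li, G. Leus and R. T. Rajan, "Multicluster design and control of large-scale affine formations," arXiv:2603.27020, 2026.

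[8] K. Cao and L. Xie, "Element-based formation control: a unified perspective from continuum mechanics," arXiv:2604.04027, 2026.

[9] B. Lévy, S. Petitjean, N. Ray and J. Maillot, "Least squares conformal maps for automatic texture atlas generation," *ACM Trans. Graph.*, 2002.

[10] D. A. Hoffman and R. Osserman, "The Gauss map of surfaces in $\mathbb R^3$ and $\mathbb R^4$," *Proc. London Math. Soc.*, 1985.

[11] S. Luckhaus and K. Zemas, "Rigidity estimates for isometric and conformal maps from $\mathbb S^{n-1}$ to $\mathbb R^n$," arXiv:2101.03846, 2021.

[12] A. Colesanti, "From the Brunn–Minkowski inequality to a class of Poincaré type inequalities," arXiv:math/0703584, 2007.

[13] J. E. Taylor, "Crystalline variational problems," *Bull. Amer. Math. Soc.*, 1978.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, 2014.

[15] A. D. Alexandrov, *Convex Polyhedra*, Springer, 2005.

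[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[17] P. Li and S.-T. Yau, "Estimates of eigenvalues of a compact Riemannian manifold," *Proc. Sympos. Pure Math.*, vol. 36, 1980.

[18] L. E. Payne and H. F. Weinberger, "An optimal Poincaré inequality for convex domains," *Arch. Rational Mech. Anal.*, 1960.

[19] H. Whitney, "A theorem on graphs," *Ann. of Math.*, 1931.

## Appendix: Proof of Lemma IV.4

Write $\mathcal E=\mathcal E(u)$ and
$$\Theta=\frac{a^2}{bc}\,\mathcal E.$$
Note that $\mathcal E\lesssim\Theta$. Let $M$ be a large constant. If $b\le Mc$, the lemma follows from Theorem IV.2 with the origin at the center of a largest inscribed ball.

Assume from now on that $b>Mc$. The weight in Theorem IV.2 will give the required bound on $\Sigma$. We then transfer it to $F$ by applying Minkowski's inequality to one horizontal section.

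### A. Normalization

Let $B_0$ be a largest disc in $F$, of radius $r\asymp b$. Put the origin below its center, at half the height of $P$. Let $\gamma_z$ be the boundary of the section at height $z$, oriented counterclockwise.

If $M$ is large, Lemma IV.3 shows that every section contains the disc of radius $r/2$ about the vertical axis and has diameter comparable to $a$. Every section thus has perimeter comparable to $a$ and area $\gtrsim ab$. Moreover, $P$ contains a cylinder of radius $r/2$ and height $c$. Hence $h\ge c/2$ on $S$, and $h\gtrsim b$ on $\Sigma$.

After a multiple of $p$ is subtracted from $u$, Theorem IV.2 gives
$$\int_S|\nabla u|^2\lesssim\frac{a^2}{c^2}\,\mathcal E,\qquad\int_\Sigma|\nabla u|^2\lesssim\Theta.$$
Subtract also $\alpha p$, where $\alpha=|F|^{-1}\int_Fe_3\cdot J(u,p)$. The first bound gives
$$\alpha^2|\Sigma|\lesssim\frac{ac}{ab}\cdot\frac{a^2}{c^2}\,\mathcal E=\Theta,$$
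so the second bound is preserved. After a translation we therefore have
$$\int_\Sigma|\nabla u|^2\lesssim\Theta,\qquad\int_Fe_3\cdot J(u,p)=0,\qquad\int_{B_0}u=0. \tag{7}$$
We must show that $\int_S|\nabla u|^2\lesssim\Theta$.

### B. A Trace Estimate

**Claim.** If $\phi$ is Lipschitz on $S$ and has mean zero on $B_0$, then every arc $I$ of every $\gamma_z$ satisfies
$$\int_I|\phi|^2\lesssim(|I|+b)\frac ab\int_F|\nabla\phi|^2+c\int_\Sigma|\nabla\phi|^2. \tag{8}$$

*Proof.* First let $I\subset\partial F$. Fix $y\in\partial F$, and apply Theorem II.3 to the set of centers of discs of radius $r$ in $F$. This gives such a disc $B$ within distance $O(r)$ of $y$.

Slide $B_0$ to $B$ inside their convex hull $U'$, which has area $O(ar)$. We obtain
$$|\phi_B|^2\lesssim\Big(\frac1r\int_{U'}|\nabla\phi|\Big)^2\lesssim\frac ab\int_F|\nabla\phi|^2.$$
Now apply (2) to the intersection of $F$ with a disc about $y$ of radius $O(r)$ that contains $B$. It follows that an arc of length $r$ through $y$ contributes $O(a)\int_F|\nabla\phi|^2$. Covering $I$ by such arcs proves (8) on $\partial F$.

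For other heights, list in cyclic order the directions of the horizontal parts of the normals of $\Sigma$. The support lines of a section in two consecutive directions meet at a vertex of that section. By Lemmas III.2 and IV.3, these vertices and the side lengths between them, some of which may vanish, are $O(1)$-Lipschitz functions of $z$.

Parametrize $\gamma_z$ at constant speed by $\Phi(\sigma,z)$, $0\le\sigma\le1$, starting at the first of these vertices. Then $|\partial_z\Phi|\lesssim1$, so for almost every $\sigma$,
$$|\phi(\Phi(\sigma,z))|^2\lesssim|\phi(\Phi(\sigma,c/2))|^2+c\int_{-c/2}^{c/2}|\nabla\phi|^2(\Phi(\sigma,z'))\,dz'.$$
Integrate over the parameters of $I$. All the perimeters are comparable, so the case of $\partial F$ and the coarea formula give (8). ∎

### C. Removing the Vertical Component

Since $P$ has boundedly many vertices, some open interval $Z$ of heights, with $|Z|\gtrsim c$, contains none of them. Define a vector field $\Xi$ on the corresponding band of $S$ as follows. On an edge of $P$, it is the vector along that edge with third component one. On each side of $\gamma_z$ it is interpolated linearly. The field is continuous, bounded and tangent to every facet, and $e_3\cdot\Xi=1$.

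If a side has length $\ell(z)$, the values of $\Xi$ at its ends differ by a vector of norm $|\ell'|$. Hence $|\nabla\Xi|\lesssim|\ell'|/\ell$. Since $\ell$ is affine and positive on $Z$, we have $|\nabla\Xi|\lesssim1/c$ over the middle half of $Z$.

Choose a cutoff $\chi(z)$ supported in that half and equal to one on the middle quarter, with $|\chi'|\lesssim1/c$. Put $u_3=e_3\cdot u$ and
$$\hat u=u-\chi\,u_3\,\Xi.$$
Then $\hat u=u$ on $F$, and $N\cdot\hat u=N\cdot u$ on every facet. Over the middle quarter, $\hat u$ is horizontal.

By (4), $\int_F|\nabla u_3|^2\le\mathcal E$. Thus (7) and (8) give, for every $z$,
$$\int_{\gamma_z}u_3^2\lesssim\frac{a^2}{b}\,\mathcal E+c\,\Theta\lesssim c\,\Theta.$$
It follows that $\int_\Sigma u_3^2\lesssim c^2\Theta$, and so
$$\int_\Sigma|\nabla\hat u|^2\lesssim\Theta. \tag{9}$$

By averaging, some section $\gamma$ in the middle quarter satisfies $\int_\gamma|\nabla(N\cdot u)|^2\lesssim\mathcal E/c$. Let $y=\hat u|_\gamma$, which is a closed planar curve. Let $\nu$ be the outward normal of $\gamma$ in its plane, and put $\eta=\nu\cdot y'$, where the prime denotes differentiation by arclength on $\gamma$. On each side, $N\cdot u=(N\cdot\nu)(\nu\cdot y)$ and $N\cdot\nu\gtrsim1$. Therefore
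$$\int_\gamma\eta^2\lesssim\frac{\mathcal E}{c}=\frac{b}{a^2}\,\Theta. \tag{10}$$

### D. Applying Minkowski's Inequality

For closed planar curves parametrized by $\gamma$, define the symmetric form
$$\mathcal A(v,w)=\tfrac12\int_\gamma\det(v,w').$$
For maps into $\mathbb R^3$ we use their horizontal parts. By Stokes' theorem, $\mathcal A(v,w)$ is then the integral of $e_3\cdot J(v,w)$ over the part of $S$ above $\gamma$. Hence (7), (9) and $|\Sigma|\lesssim ab$ give
$$\mathcal A(y,y)=\int_Fe_3\cdot J(u)+O(\Theta),\qquad|\mathcal A(y,p)|\lesssim\sqrt{ab\,\Theta}. \tag{11}$$

The polygon $\gamma$ has two nonparallel sides $I_1,I_2$ of length $\gtrsim b$. Indeed, it has boundedly many sides and width at least $r$, so we may take its longest side and the longest side not parallel to that one. Let $\tau_1,\tau_2$ be their unit tangents, and write $\int_\gamma\eta\nu=\beta_1\tau_1+\beta_2\tau_2$. Define a closed curve $q$, starting at zero, by
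$$q'=\eta\nu-\sum_{j=1}^2\frac{\beta_j}{|I_j|}\mathbf 1_{I_j}\tau_j.$$
By (10) and Lemma III.2, the numbers $|\beta_1|$ and $|\beta_2|$ and the length of $q$ are all $O(\sqrt{b\Theta/a})$. Consequently
$$|\mathcal A(q,q)|\lesssim\Theta,\qquad|\mathcal A(q,p)|\lesssim\sqrt{ab\,\Theta}. \tag{12}$$

Put $G=\Theta+\int_F|\nabla u|^2$. By (8) and (9), the mean of $|y|^2$ on each of $\gamma$, $I_1$ and $I_2$ is $O(aG/b)$. The Cauchy–Schwarz inequality then gives
$$|\mathcal A(y,q)|\lesssim\sqrt{G\Theta}. \tag{13}$$

The curve $\bar y=y-q$ has constant normal component on each side of $\gamma$. Making it affine on each side, with the same vertex values, therefore changes neither $\mathcal A(\bar y,\bar y)$ nor $\mathcal A(\bar y,p)$. For large $t$, the curve $\bar y+tp$ is then a convex polygon with sides parallel to those of $\gamma$, and $\mathcal A(\bar y+tp,p)$ is their mixed area. By Theorem II.1(b),
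$$\mathcal A(\bar y+tp,p)^2-\mathcal A(\bar y+tp,\bar y+tp)\,\mathcal A(p,p)\ge0.$$
The left side does not depend on $t$. Setting $t=0$, and using (11), (12) and $\mathcal A(p,p)\gtrsim ab$, we obtain $\mathcal A(\bar y,\bar y)\lesssim\Theta$. Hence
$$\mathcal A(y,y)=\mathcal A(\bar y,\bar y)+2\mathcal A(y,q)-\mathcal A(q,q)\lesssim\Theta+\sqrt{G\Theta}.$$
By (4) and (11), this gives $G\lesssim\Theta+\sqrt{G\Theta}$, and therefore $G\lesssim\Theta$.

It remains to treat the bottom facet $F'$, where $N=-e_3$. Stokes' theorem gives $\int_Se_3\cdot J(u)=0$. Thus, by (4),
$$\int_{F'}|\nabla u|^2=\int_{F'}W(u)+2\int_{F\cup\Sigma}e_3\cdot J(u)\le\mathcal E+\int_{F\cup\Sigma}|\nabla u|^2\lesssim\Theta.$$
Together with (7) and $G\lesssim\Theta$, this proves the lemma. ∎
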